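# Solvability and Blow-Up Profiles of Some Perturbed Generalized Variational Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We perturb a solvable generalized variational inequality in a reflexive Banach space by replacing the mapping $F$ with $F-\varepsilon q$ and the set $K$ with $K+tC$. Here $q$ is interior to the barrier cone of $K$, and $C$ is a bounded closed convex set containing $0$. Let $F$ be monotone and upper hemicontinuous, with weakly compact convex values. The solutions $x(\varepsilon,t)$ then grow at most like $1/\varepsilon$, and we determine how the coefficient can depend on $t$. Under a ray condition, without which the solutions stay bounded, the possible limits of $-\varepsilon\langle q,x(\varepsilon,t)\rangle$ are exactly the functions $g(t)^2$ with $g(0)=0$ and $\int_0^\infty g'^2\le c$, for an explicit constant $c$. More generally, the possible cluster sets of the logarithmic means are exactly the continua of such functions. We also show that, for completely continuous mappings satisfying a strict coercivity condition, solvability survives small perturbations of the mapping together with ball enlargements of $K$ if and only if $K$ is weakly locally compact. This corrects a theorem of Luo.

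## 1. Introduction

In what follows, $X$ is a real reflexive Banach space with dual $X^*$ and closed unit ball $\mathbb B$, and $K\subset X$ is nonempty, closed, and convex. For a set-valued mapping $F$ into $X^*$, the *generalized variational inequality* $\mathrm{GVIP}(F,K)$ asks for $x\in K$ and $x^*\in F(x)$ with
$$\langle x^*,y-x\rangle\ge0,\qquad\forall y\in K.\tag{1}$$
The set of all such $x$ is written $S(F,K)$.

The behavior of (1) under perturbation has been studied along two lines. McLinden [1], He [2], and Fan and Zhong [3] developed a stability theory for monotone and pseudomonotone problems, centered on the case of a nonempty bounded solution set. Adly, Ernst, and Théra [4] treated noncoercive problems through the interior of the barrier cone. The second line derives solvability of perturbed problems from coercivity conditions. It goes back to Facchinei and Pang [5] and was continued by Li and He [6] and Li and Sun [7], who perturbed only the mapping.

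Luo [8] perturbed the mapping and the set together. Theorem 6 of [8] asserts that, for a coercive weak-to-norm upper semicontinuous mapping, solvability persists on $K+\theta\mathbb B$. Theorem 9 of [8] replaces $F$ by $F-\varepsilon q$, moves $K$ along recession directions with a parameter $t$, and places the solutions in the ball of radius $1/\varepsilon$ for every $t>0$.

This paper determines how far these two statements can go. The first is false as stated. Its existence assertion, with a suitable bound on the solution, holds precisely when $K$ is weakly locally compact (Theorem 6).

Our main result concerns the second statement. Let $(x_0,x_0^*)$ solve (1), let $q$ and $C$ be as in the abstract, and put $c=\max_{w\in C}\langle -x_0^*,w\rangle$. For upper hemicontinuous, stably quasimonotone $F$ with weakly compact convex values, the solutions of $\mathrm{GVIP}(F-\varepsilon q,K+tC)$ satisfy
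$$\varphi_\varepsilon(t):=\varepsilon\langle q,x_0-x(\varepsilon,t)\rangle\le ct$$
(Theorem 8). For monotone $F$ there is a further constraint, which links different values of $t$. If $\varphi_\varepsilon\to h$ pointwise, then
$$\int_0^\infty\Big(\frac{d}{dt}\sqrt{h(t)}\Big)^2dt\le c.\tag{2}$$
The same holds for every cluster point of the logarithmic means of $\varphi_\varepsilon$ (Theorem 10).

Conversely, suppose that $c>0$ and that $x_0^*$ vanishes on a nonzero recession direction of $K$. Then every profile allowed by (2) and $h(0)=0$ occurs, and so does every continuum of profiles (Theorem 12). In particular, one monotone mapping has $\limsup_{\varepsilon\to0}\varphi_\varepsilon(t)=ct$ for all $t$, although $ct$ can never be the limit for all $t$. We know of no earlier lower bound for these solutions, and of no earlier form of (2). The energy ball in (2) is familiar from Strassen's law of the iterated logarithm [9], but no probability is used here.

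Section 2 collects notation and auxiliary facts. Section 3 treats the two kinds of perturbation, and Section 4 gives conclusions.

## 2. Notations and Preliminaries

Weak convergence is denoted by $\rightharpoonup$, and $K_r:=K\cap r\mathbb B$. The barrier cone and the recession cone of $K$ are
$$\operatorname{barr}(K):=\{x^*\in X^*:\sup_{x\in K}\langle x^*,x\rangle<\infty\},\qquad K_\infty:=\{d\in X:K+d\subset K\}.$$

**Definition 1.** A set-valued mapping $F$ from a convex subset of $X$ into $X^*$ is called

- (i) *monotone* if $\langle y^*-x^*,y-x\rangle\ge0$ whenever $x^*\in F(x)$ and $y^*\in F(y)$;
- (ii) *quasimonotone* if, for all such pairs, $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$;
- (iii) *stably quasimonotone with respect to* $U\subset X^*$ if $F-u$ is quasimonotone for each $u\in U\cup\{0\}$;
- (iv) *upper hemicontinuous* if it is upper semicontinuous along segments when $X^*$ has the weak topology;
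- (v) *completely continuous* if it has nonempty compact convex values and is weak-to-norm upper semicontinuous on bounded sets.

Stable quasimonotonicity with respect to all of $X^*$ is well known to be equivalent to monotonicity. Indeed, if $\langle x^*,y-x\rangle>\langle y^*,y-x\rangle$, then $F-u$ violates (ii) whenever $\langle u,y-x\rangle$ lies strictly between these two numbers.

**Proposition 2** (see [10] for (i) and [11] for (ii)). *Let $D\subset X$ be nonempty, bounded, closed, and convex. Then $S(F,D)\neq\emptyset$ in each of the following cases:*

- *(i) $F$ is completely continuous on $D$;*
- *(ii) $F$ is quasimonotone and upper hemicontinuous on $D$, with nonempty weakly compact convex values.*

The next two lemmas are standard in substance; compare [4, 12]. We include their short proofs.

**Lemma 3.** *(i) $K$ is locally compact in the weak topology if and only if there are $M>0$ and a seminorm $p=\max_{i\le N}|\langle f_i,\cdot\rangle|$, with $f_i\in X^*$, such that*
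$$\|x\|\le M+p(x),\qquad\forall x\in K.\tag{3}$$
*(ii) If $K$ is not weakly locally compact, then $\operatorname{barr}(K)+Q$ is meager for every $\sigma$-compact $Q\subset X^*$.*

*Proof.* After a translation, $0\in K$.

(i) Under (3), each set $\{x\in K:p(x)\le R\}$ is weakly compact. Conversely, weak local compactness gives a seminorm $p_0$ of this form with $\{x\in K:p_0(x)\le1\}\subset M\mathbb B$. For $x\in K$, this set contains $x/\max\{1,p_0(x)\}$. Hence (3) holds with $p=Mp_0$.

(ii) The barrier cone is the union of the closed sets $P_k=\{x^*:\sup_{x\in K}\langle x^*,x\rangle\le k\}$. If $\operatorname{barr}(K)+Q$ is not meager, then some closed set $P_k+Q'$, with $Q'$ compact, contains a closed ball of radius $\rho>0$. Translating $Q'$, we may center this ball at $0$. Let $f_1,\dots,f_N$ be a $\rho/2$-net of $Q'$. Then
$$\rho\|x\|\le k+\max_i|\langle f_i,x\rangle|+\tfrac\rho2\|x\|,\qquad\forall x\in K,$$
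which gives (3). $\square$

**Lemma 4.** *Let $q\in\operatorname{int}(\operatorname{barr}K)$ and $x_0\in K$, and let $C\subset X$ be bounded. There are $\rho,M>0$ such that*
$$\rho\|x-x_0\|\le\langle q,x_0-x\rangle+M(1+t),\qquad\forall t\ge0,\ \forall x\in K+tC.\tag{4}$$
*In particular, $\langle q,v\rangle\le-\rho\|v\|$ for $v\in K_\infty$.*

*Proof.* The support function of $K-x_0$ is convex, lower semicontinuous, and finite near $q$. It is therefore bounded on a closed ball of some radius $\rho$ about $q$. Hence $\langle q+\rho f,x-x_0\rangle\le M(1+t)$ for $\|f\|\le1$ and $x\in K+tC$. Take the supremum over $f$. For the last claim, put $x=x_0+av$ and let $a\to\infty$. $\square$

Functions on $[0,\infty)$ carry the metrizable topology of locally uniform convergence. A *continuum* is a nonempty compact connected set. For $c\ge0$, put
$$\mathcal E_c:=\Big\{g^2:\ g\text{ is locally absolutely continuous on }[0,\infty),\ g(0)=0,\ \int_0^\infty g'^2\le c\Big\}.$$
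By a classical criterion of F. Riesz [13], a function $g$ is locally absolutely continuous with $\int_0^\infty g'^2\le c$ if and only if
$$\sum_{i=1}^N\frac{(g(t_i)-g(t_{i-1}))^2}{t_i-t_{i-1}}\le c\quad\text{whenever }0=t_0<t_1<\dots<t_N.\tag{5}$$

**Lemma 5.** *(i) $\mathcal E_c$ is a continuum, and $\max_{h\in\mathcal E_c}h(t)=ct$ for each $t$. Each $h\in\mathcal E_c$ satisfies $h(t)=o(t)$ as $t\to0$ and as $t\to\infty$.*

*(ii) Let $c>0$ and let $A\subset\mathcal E_c$ be a continuum. There are $g_k\in C_c^\infty(0,\infty)$ with $\int g_k'^2<c$ such that $g_{k+1}^2-g_k^2\to0$ and the cluster set of $(g_k^2)$ is $A$.*

*Proof.* (i) Compactness follows from the Arzelà–Ascoli theorem and (5). The set is star-shaped about $0$, hence connected. The inequality
$$|g(t)|\le|g(a)|+\Big((t-a)\int_a^tg'^2\Big)^{1/2},\qquad0\le a\le t,$$
gives $h(t)\le ct$ and both $o(t)$ statements. Equality at $t=a>0$ holds for $g(t)=\sqrt{c/a}\,\min\{t,a\}$.

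(ii) Test functions with zero integral are dense in $L^2(0,\infty)$, because the integral is an unbounded functional for that norm. Taking primitives shows that the functions $g^2$, with $g\in C_c^\infty(0,\infty)$ and $\int g'^2<c$, are dense in $\mathcal E_c$.

Fix a translation-invariant metric and a point of $A$. For each $j$, there is a finite chain in $A$ that starts and ends at this point, has steps shorter than $1/j$, and is $1/j$-dense in $A$. Concatenate these chains and approximate the $k$th term within $1/k$ by some $g_k^2$. $\square$

## 3. Solvability and Blow-Up for Some Perturbed Generalized Variational Inequalities

We consider two situations:

- (i) a small nonlinear mapping is added to $F$, and a small ball is added to $K$;
- (ii) $F$ is moved along a direction, and a multiple of a bounded convex set is added to $K$.

They are the subjects of Sections 3.1 and 3.2.

### 3.1. Nonlinearly Perturbed Mapping and Ball-Enlarged Set

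The coercivity condition in [8, Theorem 6] is
$$\exists r>0\quad\forall x\in K\setminus K_r\quad\exists y\in K_r:\qquad\sup_{x^*\in F(x)}\langle x^*,y-x\rangle<0.\tag{6}$$

**Theorem 6.** *(i) Let $K$ be weakly locally compact, and let $F:X\to2^{X^*}$ be completely continuous and satisfy (6). There are $m,\varepsilon,\delta>0$ such that*
$$S(F+q,K+\theta\mathbb B)\cap m\mathbb B\ne\emptyset$$
*for all $\theta\in[0,\delta]$ and all completely continuous $q:K+\delta\mathbb B\to X^*$ with $\|q(x)\|\le\varepsilon$ whenever $\|x\|\le m$.*

*(ii) Suppose that $K$ is not weakly locally compact. For every completely continuous $F:X\to2^{X^*}$, the set of $q\in X^*$ such that $S(F+q,K+\theta\mathbb B)\neq\emptyset$ for some $\theta\ge0$ is meager.*

*(iii) Suppose that $K$ is not weakly locally compact, that $K\ne X$, and that $X$ is separable. There is a Lipschitz, strictly monotone, weak-to-norm continuous $F:X\to X^*$ satisfying (6) such that $S(F,K+\theta\mathbb B)=\emptyset$ for every $\theta>0$.*

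*Proof.* (i) Take $p$ as in (3) and $R>\sup_{K_r}p$. The set $D=\{x\in K:p(x)\le R\}$ is bounded, closed, and convex. Put $m=1+\sup_{x\in D}\|x\|$.

If the assertion fails, then for $\varepsilon=\delta=1/k$ there are $\theta_k$ and $q_k$ that violate it. By Proposition 2, there are $x_k=z_k+\theta_ku_k$, with $z_k\in D$ and $u_k\in\mathbb B$, and $x_k^*\in F(x_k)$, such that $x_k$ minimizes the functional $\xi_k=x_k^*+q_k(x_k)$ over $D+\theta_k\mathbb B$. Thus $z_k$ minimizes $\xi_k$ over $D$, and $\theta_ku_k$ minimizes it over $\theta_k\mathbb B$.

If $p(z_k)<R$, then $z_k$ minimizes $\xi_k$ over $K$ by convexity. This makes $x_k$ a solution on $K+\theta_k\mathbb B$ lying in $m\mathbb B$, contrary to our choice. Hence $p(z_k)=R$.

Along a subsequence, $z_k\rightharpoonup z\in K$ with $p(z)=R$, and $x_k\rightharpoonup z$. Complete continuity gives a further subsequence with $\xi_k\to x^*\in F(z)$ in norm. Then $\langle x^*,y-z\rangle\ge0$ for all $y\in D\supset K_r$. Since $z\notin K_r$, this contradicts (6).

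(ii) If $(x,x^*)$ solves the perturbed problem, then $-(x^*+q)\in\operatorname{barr}(K)$. Hence $-q\in\operatorname{barr}(K)+F(X)$. The set $F(X)=\bigcup_kF(k\mathbb B)$ is $\sigma$-compact, so Lemma 3 applies.

(iii) Let $x_0\in K$ be nearest to some point outside $K$. Separation gives $\nu\ne0$ with $\langle\nu,x-x_0\rangle\le0$ on $K$. Choose unit functionals $f_j$ that separate the points of $X$, and put
$$A(z)=\sum_{j\ge1}2^{-j}\arctan(\langle f_j,z\rangle)f_j.$$
This mapping is Lipschitz and strictly monotone. The series converges uniformly on $X$, so $A$ is weak-to-norm continuous and its range lies in a compact set $Q$. By Lemma 3, there is $b\in X^*$ with
$$-b\notin\operatorname{barr}(K)+\mathbb R_+Q+\mathbb R\nu.\tag{7}$$
Writing $z=x-x_0$, define
$$F(x)=-\nu+A(z)+\langle\nu,z\rangle b-\langle b,z\rangle\nu.$$
The last two terms form a skew operator of finite rank, so $F$ has the stated continuity and monotonicity. Moreover,
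$$\langle F(x),z\rangle=-\langle\nu,z\rangle+\langle A(z),z\rangle.$$
This is positive on $K\setminus\{x_0\}$, so (6) holds with $y=x_0$.

Suppose that $x\in S(F,K+\theta\mathbb B)$ with $\theta>0$. The point $x_0$ is interior to $K+\theta\mathbb B$ and $F(x_0)\ne0$, so $z\neq0$. Testing with $x_0$ gives $\langle\nu,z\rangle\ge\langle A(z),z\rangle>0$. Also $-F(x)\in\operatorname{barr}(K)$, and
$$-\langle\nu,z\rangle b=-F(x)+A(z)-(1+\langle b,z\rangle)\nu.$$
Dividing by $\langle\nu,z\rangle$ contradicts (7). $\square$

*Remark 7.* Theorem 6 of [8] asserts solvability for every $K$. Part (iii) refutes this even for $q=0$, for instance when $K$ is a half-space of $\ell^2$. Parts (i) and (ii) identify the sets to which the finite-dimensional stability result of [6] extends for completely continuous mappings.

The further assertion in [8] that *all* perturbed solutions lie in a fixed ball fails already for $K=X=\mathbb R$. The function $F(x)=x/(1+x^2)$ satisfies (6), while $F-\varepsilon$ has a zero near $1/\varepsilon$.

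### 3.2. Directionally Perturbed Mapping and Shifted or Enlarged Set

In this subsection, $C$ is a bounded closed convex set containing $0$, and $q\in\operatorname{int}(\operatorname{barr}K)$. We put $K^t:=K+tC$, which is closed and convex. The choice $C=\mathbb B$ gives the ball enlargement. For $d\in K_\infty$, the segment $C=[0,-d]$ gives the shift $K^t=K-td$.

Fix $x_0\in K$ and $x_0^*\in X^*$ with $\langle x_0^*,y-x_0\rangle\ge0$ for all $y\in K$. Put
$$c:=\max_{w\in C}\langle-x_0^*,w\rangle\ge0,\qquad s(x):=\langle q,x_0-x\rangle,$$
and take $\rho,M$ from Lemma 4. By (4), $s(x)$ is comparable to $\|x\|$ for large $x\in K^t$.

We call $F$ *admissible* if it is upper hemicontinuous on $\bigcup_{t\ge0}K^t$, has nonempty weakly compact convex values, and satisfies $x_0^*\in F(x_0)$. Thus $(x_0,x_0^*)$ solves the unperturbed problem. The *ray condition* is
$$c>0\quad\text{and}\quad\langle x_0^*,v\rangle=0\ \text{ for some }v\in K_\infty\setminus\{0\}.\tag{8}$$

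**Theorem 8.** *Let $F$ be admissible and stably quasimonotone with respect to $\{\varepsilon q:\varepsilon>0\}$. For all $\varepsilon>0$ and $t\ge0$, the set $S(F-\varepsilon q,K^t)$ is nonempty, and its elements satisfy*
$$-M(1+t)\le s(x)\le\frac{ct}\varepsilon,\qquad\rho\|x-x_0\|\le\frac{ct}\varepsilon+M(1+t).\tag{9}$$
*If (8) fails, these solutions are bounded uniformly in $\varepsilon>0$ and $t\in[0,T]$, for each $T$.*

*Proof.* Suppose that $x\in K^t$ and $x^*\in F(x)$ satisfy $\langle x^*-\varepsilon q,x_0-x\rangle\ge0$ and $s(x)>0$. For $0<\varepsilon'<\varepsilon$ we have $\langle x^*-\varepsilon'q,x_0-x\rangle>0$. Quasimonotonicity gives $\langle x_0^*-\varepsilon'q,x_0-x\rangle\ge0$. Letting $\varepsilon'\to\varepsilon$, we obtain
$$\varepsilon s(x)\le\langle x_0^*,x_0-x\rangle\le ct.\tag{10}$$
Together with (4), this proves (9).

The set $D=\{x\in K^t:s(x)\le ct/\varepsilon+1\}$ is bounded, closed, and convex, and it contains $x_0$. By Proposition 2, there is $x\in S(F-\varepsilon q,D)$. By (10), the added constraint is inactive at $x$. Hence $x\in S(F-\varepsilon q,K^t)$.

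Finally, let $x_k$ be solutions with $t_k\le T$ and $\|x_k\|\to\infty$. Then $s(x_k)\to\infty$ by (4), so $c>0$ by (10). Along a subsequence, $(x_k-x_0)/\|x_k-x_0\|\rightharpoonup v\in K_\infty$. By (4), $\langle-q,v\rangle\ge\rho$, so $v\ne0$. By (10), $\langle x_0^*,v\rangle\le0$, and the reverse inequality holds on all of $K_\infty$. Thus (8) holds. $\square$

For monotone $F$, solutions with different parameters can be compared. The next lemma is an instance of the familiar principle that monotonicity survives an exchange of primal and dual variables; compare [14]. To a solution pair $(x,x^*)$ of $\mathrm{GVIP}(F-\varepsilon q,K^t)$ we attach the multiplier
$$\lambda:=\max_{w\in C}\langle\varepsilon q-x^*,w\rangle\ge0.$$
For the pair $(x_0,x_0^*)$ at $\varepsilon=t=0$, we have $\lambda=c$ and $s(x_0)=0$.

**Lemma 9.** *Let $F$ be monotone. Let $x,x'$ be solutions for the nonnegative parameters $(\varepsilon,t)$ and $(\varepsilon',t')$, with multipliers $\lambda,\lambda'$. Then*
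$$(\varepsilon'-\varepsilon)\big(s(x')-s(x)\big)\le(t'-t)(\lambda-\lambda').\tag{11}$$

*Proof.* Put $\xi=x^*-\varepsilon q$ and define $\xi'$ likewise. Since $x$ minimizes $\xi$ over $K+tC$,
$$\langle\xi,x\rangle=\inf_K\xi-t\lambda,\qquad\langle\xi,x'\rangle\ge\inf_K\xi-t'\lambda.$$
Thus $\langle\xi,x'-x\rangle\ge-(t'-t)\lambda$. Symmetrically, $\langle\xi',x'-x\rangle\le-(t'-t)\lambda'$. Hence
$$\langle\xi'-\xi,x'-x\rangle\le(t'-t)(\lambda-\lambda').$$
By monotonicity, the left side is at least $(\varepsilon'-\varepsilon)(s(x')-s(x))$. $\square$

For admissible monotone $F$, choose any $x(\varepsilon,t)\in S(F-\varepsilon q,K^t)$ and put
$$\varphi_\varepsilon(t):=\varepsilon s(x(\varepsilon,t)),\qquad H_\varepsilon(t):=\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\varphi_u(t)\,\frac{du}u,$$
where $H_\varepsilon$ is defined for $\varepsilon<1$. By (11), the function $u\mapsto s(x(u,t))$ is nonincreasing, and two choices of solutions give the same value for all but countably many $u$. So the logarithmic mean $H_\varepsilon$ is well defined and independent of the choice.

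**Theorem 10.** *Let $F$ be admissible and monotone. Every sequence $\varepsilon_k\to0$ has a subsequence along which $H_\varepsilon$ converges locally uniformly. The set of all such limits is a continuum contained in $\mathcal E_c$. In particular, if $\varphi_\varepsilon\to h$ pointwise on $[0,\infty)$, then $h\in\mathcal E_c$.*

*Proof.* (1) We first prove compactness. By (9),
$$-\varepsilon M(1+t)\le\varphi_\varepsilon(t)\le ct,\qquad-\frac{M(1+t)}{\log(1/\varepsilon)}\le H_\varepsilon(t)\le ct.\tag{12}$$
Fix $T>0$. For each fixed $\mu>0$, a change of variables and (12) give
$$\frac1{\log(1/\varepsilon)}\int_\varepsilon^1\varphi_{\mu u}(t)\,\frac{du}u=H_\varepsilon(t)+o(1)\tag{13}$$
as $\varepsilon\to0$, uniformly for $t\le T$.

Let $0<a\le t<t'\le T$ and $0<u\le1$, and let $\lambda$ be a multiplier of $x(u,t)$. Applying (11) to $(0,0)$ and $(u,t)$ gives $\varphi_u(t)\le t(c-\lambda)$. Hence $\lambda\le c_a:=c+M(1+T)/a$. Applying (11) to $(u,t)$ and $(\mu u,t')$ now gives
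$$(\mu-1)\Big(\frac{\varphi_{\mu u}(t')}\mu-\varphi_u(t)\Big)\le c_a(t'-t).$$
Take logarithmic means with $\mu=1\pm\eta$, where $0<\eta\le1/2$. By (12) and (13),
$$|H_\varepsilon(t')-H_\varepsilon(t)|\le2\eta cT+\frac{c_a(t'-t)}\eta+o(1),$$
uniformly in $t,t'\in[a,T]$. Using (12) near $t=0$, we conclude that
$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\ \sup_{t,t'\le T,\ |t-t'|\le\delta}|H_\varepsilon(t')-H_\varepsilon(t)|=0.$$
Therefore a subsequence that converges at all rational $t$ converges locally uniformly.

The path $\varepsilon\mapsto H_\varepsilon$ is continuous on $(0,1)$. So the closures of $\{H_\varepsilon:\varepsilon\le\delta\}$, for $\delta<1$, are nested continua. Their intersection, which is the cluster set, is a continuum.

(2) Let $h$ be a cluster point. By (12), $h\ge0$ and $h(0)=0$. Put $g=\sqrt h$. The idea is to compare different values of $t$ at different values of $\varepsilon$, chosen proportional to $g(t)$.

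Fix $0=t_0<t_1<\dots<t_N$ and $\mu_1,\dots,\mu_N>0$. Apply (11) to consecutive members of the chain
$$(0,0),\ (\mu_1u,t_1),\ \dots,\ (\mu_Nu,t_N),$$
using one solution pair at each member. Divide the $i$th inequality by $t_i-t_{i-1}$ and add. The multipliers telescope. The first is $c$ and the last is nonnegative, so
$$\frac{\varphi_{\mu_1u}(t_1)}{t_1}+\sum_{i=2}^N\frac{\mu_i-\mu_{i-1}}{t_i-t_{i-1}}\Big(\frac{\varphi_{\mu_iu}(t_i)}{\mu_i}-\frac{\varphi_{\mu_{i-1}u}(t_{i-1})}{\mu_{i-1}}\Big)\le c.$$
Take logarithmic means and pass to the limit along the sequence that defines $h$. By (13),
$$\frac{h(t_1)}{t_1}+\sum_{i=2}^N\frac{\mu_i-\mu_{i-1}}{t_i-t_{i-1}}\Big(\frac{h(t_i)}{\mu_i}-\frac{h(t_{i-1})}{\mu_{i-1}}\Big)\le c.$$
Choose $\mu_i=g(t_i)+\eta$ and let $\eta\downarrow0$. The result is (5), so $h\in\mathcal E_c$.

Finally, pointwise convergence of $\varphi_\varepsilon$ implies pointwise convergence of $H_\varepsilon$ to the same limit. $\square$

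The converse rests on a construction in the plane.

**Lemma 11.** *Let $c>0$ and let $A\subset\mathcal E_c$ be a continuum. There is a locally Lipschitz monotone mapping $G=(U,V):\mathbb R^2\to\mathbb R^2$, with $G(1,0)=(0,-c)$ and $V\le0$, that has the following properties.*

- *(i) $\langle G(a)-G(b),a-b\rangle>0$ whenever $a\ne b$ and the second coordinate of $a$ is positive.*
- *(ii) $U(z,y)=-h(\log z,y)/z$ for $z\ge1$ and $y\ge0$. Here $0<h(\sigma,y)\le cy$ for $y>0$, and $\partial_\sigma h(\sigma,y)\to0$ uniformly in $y$ as $\sigma\to\infty$, the derivative being one-sided at a discrete set of $\sigma$.*
- *(iii) As $\tau\to\infty$, the distances of $h(\tau,\cdot)$ and $\tau^{-1}\int_0^\tau h(\sigma,\cdot)\,d\sigma$ from $A$ tend to zero, and both families have cluster set $A$.*

*Proof.* (1) Take $g_k$, $k\ge1$, from Lemma 5. Choose nonnegative $b_k\in C_c^\infty(0,\infty)$ with $\int(g_k'^2+b_k)=c$. For $y\ge0$, put $\gamma(y)=\sqrt c\,(1-e^{-y})$ and
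$$h_k=\Big(1-\frac1k\Big)g_k^2+\frac{\gamma^2}k,\qquad\lambda_k(y)=\Big(1-\frac1k\Big)\int_y^\infty(g_k'^2+b_k)+\frac{ce^{-2y}}k.$$
Then $h_k(0)=0$, $\lambda_k(0)=c$, $\lambda_k>0$, and $0<h_k(y)\le cy$ for $y>0$.

For $\alpha,\beta\in\mathbb R$, write $W=\gamma^2\alpha^2+\gamma'^2\beta^2$. Since $-(ce^{-2y})'=2\gamma'^2$,
$$\begin{aligned}h_k\alpha^2-h_k'\alpha\beta-\lambda_k'\beta^2={}&\Big(1-\frac1k\Big)\big[(g_k\alpha-g_k'\beta)^2+b_k\beta^2\big]\\&+\frac1k\big[(\gamma\alpha-\gamma'\beta)^2+\gamma'^2\beta^2\big]\ \ge\ \frac W{3k}.\end{aligned}\tag{14}$$

There are constants $C_k\ge1$ such that
$$|h_{k+1}-h_k|\le C_k\gamma^2,\qquad|\lambda_{k+1}-\lambda_k|\le C_k\gamma\gamma'\quad\text{on }[0,\infty).\tag{15}$$
This is clear on compact subsets of $(0,\infty)$. Outside a suitable compact subset, $h_{k+1}-h_k$ is a multiple of $\gamma^2$. The difference $\lambda_{k+1}-\lambda_k$ is a multiple of $1-e^{-2y}$ near $0$ and of $e^{-2y}$ near infinity, while $\gamma\gamma'=ce^{-y}(1-e^{-y})$.

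Choose $0=\sigma_1<\sigma_2<\cdots$ with
$$\sigma_{k+1}-\sigma_k\ge12(k+1)C_k,\qquad\sigma_{k+1}\ge k\sigma_k.\tag{16}$$
Let $h(\sigma,\cdot)$ and $\lambda(\sigma,\cdot)$ equal $h_k$ and $\lambda_k$ at $\sigma=\sigma_k$, and let them be affine in $\sigma$ on each $[\sigma_k,\sigma_{k+1}]$. For $y<0$, put $h=0$ and $\lambda=c$. Define
$$G(z,y)=\begin{cases}\big(-h(\log z,y)/z,\ -\lambda(\log z,y)\big),&z\ge1,\\ G(1,y)+\big(c(z-1),0\big),&z<1.\end{cases}$$
This mapping is locally Lipschitz, with $G(1,0)=(0,-c)$ and $V\le0$. By (15) and (16), $|\partial_\sigma h|\le c/(12(k+1))$ on $[\sigma_k,\sigma_{k+1}]$. This proves (ii).

(2) Let $y>0$ and $\sigma_k<\log z<\sigma_{k+1}$. The quadratic form of the Jacobian of $G$, evaluated at the vector $(z\alpha,\beta)$, equals
$$\big[h\alpha^2-h_y\alpha\beta-\lambda_y\beta^2\big]-\big[h_\sigma\alpha^2+\lambda_\sigma\alpha\beta\big],$$
where subscripts denote partial derivatives. By (14), the first bracket is at least $W/(3(k+1))$. By (15) and (16), the second has absolute value at most $W/(6(k+1))$. So the form is at least $W/(6(k+1))$.

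For $y>0$ and $z<1$, the form at $(\alpha,\beta)$ is $c\alpha^2-h_1'\alpha\beta-\lambda_1'\beta^2$. This is at least $W/3$, because $c\ge h_1$. For $y<0$, we have $G=(c\min\{z-1,0\},-c)$.

Thus the form is nonnegative almost everywhere, and it is locally uniformly positive definite on $\{y>0\}$. By mollification, $G$ is monotone on $\mathbb R^2$ and locally strongly monotone on $\{y>0\}$. Splitting the segment $[a,b]$ at a point near $a$ gives (i).

(3) We have $h_k-g_k^2\to0$ and $h_{k+1}-h_k\to0$. Hence $h(\sigma,\cdot)-g_k^2\to0$ as $k\to\infty$, uniformly for $\sigma\in[\sigma_{k-1},\sigma_{k+1}]$. If $\tau\in[\sigma_k,\sigma_{k+1}]$, then $\sigma_{k-1}/\tau\le1/(k-1)$. So the mean of $h(\sigma,\cdot)$ over $[0,\tau]$ also differs from $g_k^2$ by $o(1)$. Since $(g_k^2)$ lies in the compact set $\mathcal E_c$ and has cluster set $A$, (iii) follows. $\square$

**Theorem 12.** *Suppose that (8) holds, and let $A\subset\mathcal E_c$ be any continuum. There is a single-valued, monotone, locally Lipschitz, weak-to-norm continuous $F:X\to X^*$, with $F(x_0)=x_0^*$, such that both $\varphi_\varepsilon$ and $H_\varepsilon$ have cluster set $A$ as $\varepsilon\to0$, for every choice of solutions. If $A$ is a single function, then $\varphi_\varepsilon$ converges to it locally uniformly.*

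*Proof.* Put $\nu=-x_0^*/c$. Then $\max_C\nu=1$, attained at some $w\in C$, and $\langle\nu,x-x_0\rangle\le t$ on $K^t$. With $G$ from Lemma 11, define
$$\pi(x)=\big(1+s(x),\ \langle\nu,x-x_0\rangle\big),\qquad F(x)=-U(\pi(x))\,q+V(\pi(x))\,\nu.$$
Then $F(x_0)=x_0^*$ and
$$\langle F(x)-F(x'),x-x'\rangle=\langle G(\pi(x))-G(\pi(x')),\pi(x)-\pi(x')\rangle.\tag{17}$$
So $F$ is monotone. Its continuity properties follow because $\pi$ is affine and weakly continuous.

Let $t$ range over a compact interval $[a,T]\subset(0,\infty)$. By Lemma 11, the function $z\mapsto h(\log z,t)/z$ is positive and decreases strictly to $0$ on $[1,\infty)$. For small $\varepsilon$, there is therefore a unique $z_\varepsilon(t)>1$ with
$$h(\log z_\varepsilon(t),t)=\varepsilon z_\varepsilon(t),\tag{18}$$
and $z_\varepsilon(t)\to\infty$ uniformly on $[a,T]$.

Take $v$ from (8). We have $\langle\nu,v\rangle=0$, and $\langle q,v\rangle<0$ by Lemma 4. So for small $\varepsilon$, the ray $x_0+tw+\mathbb R_+v\subset K^t$ contains a point $x$ with $\pi(x)=(z_\varepsilon(t),t)$. At this point
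$$F(x)-\varepsilon q=V(\pi(x))\,\nu.$$
Since $V\le0$ and $x$ maximizes $\nu$ over $K^t$, the point $x$ is a solution.

For any other solution $x'$, adding the two variational inequalities shows that (17) is nonpositive. Lemma 11(i) then gives $\pi(x')=\pi(x)$. Hence, for every choice of solutions,
$$\varphi_\varepsilon(t)=\varepsilon z_\varepsilon(t)-\varepsilon.$$

Write $\tau=\log(1/\varepsilon)$ and $\zeta=\varepsilon z_\varepsilon(t)$. Equation (18) says that $\zeta=h(\tau+\log\zeta,t)\le cT$. Fix $\eta>0$ and use Lemma 11(ii).

- If $\zeta\ge\eta$, then $|\log\zeta|$ is bounded, so $\zeta-h(\tau,t)=o(1)$.
- If $\zeta<\eta$, then $\eta/\varepsilon>z_\varepsilon(t)$, so $h(\tau+\log\eta,t)<\eta$. Hence $h(\tau,t)\le\eta+o(1)$.

In both cases $|\zeta-h(\tau,t)|\le\eta+o(1)$, uniformly on $[a,T]$.

On $[0,a]$, both $\varphi_\varepsilon$ and $h(\tau,\cdot)$ lie between $-\varepsilon M(1+a)$ and $ca$. Since $a$ and $\eta$ are arbitrary, $\varphi_\varepsilon-h(\tau,\cdot)\to0$ locally uniformly on $[0,\infty)$. Averaging and using (12), we also obtain $H_\varepsilon-\tau^{-1}\int_0^\tau h(\sigma,\cdot)\,d\sigma\to0$. Lemma 11(iii) completes the proof. $\square$

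**Corollary 13.** *(i) If (8) holds, there is one admissible monotone $F$ such that, for every $t\ge0$,*
$$\limsup_{\varepsilon\to0}\varphi_\varepsilon(t)=ct,\qquad\frac{ct}{\|q\|}\le\limsup_{\varepsilon\to0}\varepsilon\|x(\varepsilon,t)\|\le\frac{ct}\rho.$$
*(ii) For every admissible monotone $F$, the quantity $\liminf_{\varepsilon\to0}\varepsilon\|x(\varepsilon,t)\|$ is $o(t)$ both as $t\to0$ and as $t\to\infty$.*

*(iii) If $F$ is admissible and $F\subset\partial f$ for a proper convex function $f$, then $\varepsilon\|x(\varepsilon,t)\|\to0$ for every $t$.*

*Proof.* (i) Apply Theorem 12 with $A=\mathcal E_c$. Then use Lemma 5, (9), and the inequality $s(x)\le\|q\|\,\|x-x_0\|$.

(ii) Let $h\in\mathcal E_c$ be a cluster point of $H_\varepsilon$. By (4),
$$\rho\liminf_{\varepsilon\to0}\varepsilon\|x(\varepsilon,t)\|\le\liminf_{\varepsilon\to0}\varphi_\varepsilon(t)\le\liminf_{\varepsilon\to0}H_\varepsilon(t)\le h(t).$$
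Now use Lemma 5.

(iii) The point $x(\varepsilon,t)$ minimizes $f+\varepsilon s$ over $K^t$, and $\inf_{K^t}f\ge f(x_0)-ct>-\infty$. For every $z\in K^t$,
$$\varphi_\varepsilon(t)\le f(z)-\inf_{K^t}f+\varepsilon s(z).$$
Thus $\limsup_{\varepsilon\to0}\varphi_\varepsilon(t)\le0$, and (4) gives the claim. $\square$

*Remark 14.* Our formulation differs from [8, Theorem 9] in two ways. First, the set $K-tK_\infty\setminus\{0\}$ used there does not depend on $t>0$ when read literally, so we fix a direction $d$ and use $K-td$.

Second, we assume solvability of the unperturbed problem in place of condition (30) of [8]. That condition asks that for each $x\in K\setminus K_r$ there be $y\in K_r$ and $y^*\in F(y)\cap\operatorname{barr}(K)$ with $\langle y^*,y-x\rangle<0$. No monotone mapping in the class considered there satisfies it when $K_\infty\neq\{0\}$. Indeed, take $\bar x\in S(F,K_r)$ and $x=\bar x+d$, with $d\in K_\infty$ of large norm. Then
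$$\langle y^*,y-x\rangle=\langle y^*,y-\bar x\rangle-\langle y^*,d\rangle\ge0.$$

In our setting, the inclusion $S(F-\varepsilon q,K^t)\subset\varepsilon^{-1}\mathbb B$ holds for all small $\varepsilon$ when $ct<\rho$. Under (8), it can fail for arbitrarily small $\varepsilon$ when $ct>\|q\|$. The order $1/\varepsilon$ then cannot be lowered for any $t>0$, and the constant $c$ in the bound $s(x)\le ct/\varepsilon$ is optimal.

For $t=0$, where only the mapping is perturbed as in [6, 7], estimate (9) gives a bound independent of $\varepsilon$. The blow-up therefore requires the set to move as well.

## 4. Conclusions

For completely continuous mappings satisfying (6), stable solvability under simultaneous perturbation is equivalent to weak local compactness of $K$. For directional perturbations of admissible monotone mappings, there is a dichotomy. If the ray condition fails, the solutions remain bounded for bounded $t$. If it holds, the possible limits of $\varphi_\varepsilon$ are exactly the elements of $\mathcal E_c$, and the possible cluster sets of its logarithmic means are exactly the continua in $\mathcal E_c$.

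Two questions are left open. We have not characterized all cluster sets of the unaveraged functions $\varphi_\varepsilon$. Nor have we determined what replaces (2) when $F$ is stably quasimonotone only with respect to the ray through $q$.
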